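\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\spn}{span}

\title{Stabilizer codes can miss all of the coherent information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $m$ we give a channel on $m+6$ qubits which carries $m$ qubits perfectly in one use, but over which no stabilizer code on the input qubits, of any length and with any decoder, sends even one qubit with entanglement fidelity above $3/4$. The bound holds for all codes whose input is diagonal in a stabilizer basis. We prove it by finding a Pauli symmetry of the code that lets a second receiver decode as well as the first. The constant six cannot be lowered below one: for fixed $\delta<1$ and large $q$, stabilizer codes achieve a positive rate over every $q$-qubit channel with coherent information at least $q-\delta$. We also show that a Clifford+$T$ encoder needs linearly many $T$ gates to reach a positive rate over our channel, and that with logarithmically many extra qubits the obstruction survives arbitrary single-qubit changes of basis.
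\end{abstract}

\section{Background and notation}\label{sec:intro}

Hayden, Horodecki, Winter and Yard~\cite{HHWY} derived the quantum channel coding theorem~\cite{Lloyd,Shor,Devetak} from a second-moment estimate for a random unitary on a typical subspace. Since a random Clifford unitary has the same second moments, they concluded that random stabilizer codes attain the coherent information of any input $\varphi$. These are stabilizer codes on the qubits that label the typical subspace, and the map embedding that subspace in the channel inputs need not be a Clifford operation. Can the embedding be dispensed with, so that the codes are stabilizer codes on the physical qubits? Hamada~\cite{Hamada} showed that physical stabilizer codes suffice when $\varphi$ is itself maximally mixed on a stabilizer code. We show that in general they need not achieve any positive rate, even when a single use of the channel is noiseless on all but six of its input qubits. Up to the value of the constant, no larger gap is possible.

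Some loss is to be expected. Classical group codes do not attain the capacity of every channel~\cite{Ahlswede}. However, random affine codes attain the mutual information of the uniform input~\cite{Gallager}, which is positive whenever the capacity is. The same is true of stabilizer codes over degradable channels, whose coherent information is concave and nonnegative. For other channels, a proof that the rate is zero must deal with all block lengths at once, because degenerate stabilizer codes can succeed where the maximally mixed input fails~\cite{DSS}. For Pauli channels the best stabilizer rate has a regularized formula~\cite{Hamada}, which was recently evaluated at low noise~\cite{LyuHe}. Bu and Jaffe~\cite{BuJaffe} showed that non-stabilizer states of a channel's \emph{environment} can raise its capacity. Closest in spirit is an example of Shaya and Baghali Khanian~\cite{Shaya}, a channel of positive capacity that is useless to incoherent encoders. Those encoders are tied to one product basis, whereas a stabilizer code may choose a basis that is entangled across all the channel uses. We know of no earlier channel of positive capacity over which stabilizer codes were shown to have rate zero.

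The rest of this section states the main theorem and reduces it to finding a suitable symmetry of the code. Section~\ref{sec:oneshot} proves a property of the six-qubit $W$ state which supplies the symmetry for one use of the channel. Section~\ref{sec:iid} shows that this property passes to tensor powers, and deduces the main theorem and a lower bound on the number of $T$ gates. Section~\ref{sec:limits} proves that the constant cannot be less than one and gives two variants of the example. Section~\ref{sec:final} collects some consequences and open questions.

Superscripts indicate the systems on which an operator acts, $\pi$ is a maximally mixed state, and logarithms are binary. For a channel $\cN^{A'\to B}$ with environment $E$, the coherent information of an input $\rho$ is $I_c(\rho,\cN)=H(B)-H(E)$. It equals $-H(R|B)$ when $R$ purifies $\rho$. For a unitary $U$, we write $\cN\circ U$ for the channel $\rho\mapsto\cN(U\rho U^\dagger)$.

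As in~\cite{HHWY}, a \emph{code} of size $K$ for $n$ uses of $\cN$ is a pure state $\ket{\Psi}^{RA'^n}$ with $|R|=K$, together with an arbitrary decoding channel $\cD^{B^n\to\widehat R}$. Its \emph{input} is $\rho=\Psi^{A'^n}$, its rate is $\frac1n\log K$, and its fidelity is
\[
F=\bra{\Phi}\,(\id^R\ox\cD\circ\cN^{\ox n})(\Psi)\,\ket{\Phi},
\qquad
\ket{\Phi}^{R\widehat R}=K^{-1/2}\sum_{j=1}^K\ket{j}\ket{j}.
\]
A rate is achieved by a sequence of codes if their rates approach it and $F\to1$. A code subspace corresponds to a state $\Psi$ maximally entangled with that subspace, and $F$ is then its entanglement fidelity.

Throughout, $A'$ consists of qubits. A \emph{stabilizer basis} of $A'^n$ is the image of the computational basis under a Clifford unitary on all of its qubits. We call a density matrix \emph{stabilizer-diagonal} if it is diagonal in some stabilizer basis. Every stabilizer code has a stabilizer-diagonal input. So does every codeword stabilized code~\cite{CWS}, additive or not, since it is spanned by a subset of a stabilizer basis.

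Our examples are erasure channels whose loss depends on the state, of the kind studied by Filippov~\cite{Filippov}. For an operator $0\le M\le\one$ on $A'$, let
\[
\cE_M(\rho)=\sqrt M\rho\sqrt M+\Tr[(\one-M)\rho]\,\proj{\bot},
\]
where the flag $\ket\bot$ is orthogonal to $A'$. Let $e_1,\dots,e_6$ be the strings of weight one in $\FF_2^6$ and put
\[
\ket W=\frac1{\sqrt6}\sum_{j=1}^6\ket{e_j}.
\]
For integers $m,r\ge1$, define a channel on $m+6r$ qubits by
\[
\cN_{m,r}=\cE_M,\qquad M=\proj W^{\ox r}\ox\one_{2^m}.
\]
It tests whether $r$ \emph{key} blocks are all in the state $\ket W$. If they are, it delivers the $m$ \emph{data} qubits, and otherwise it erases them.

\begin{theorem}[Failure of stabilizer codes]\label{thm:main}
One use of $\cN_{m,r}$ transmits $m$ qubits perfectly, and the input $\proj W^{\ox r}\ox\pi$ has coherent information $m$. However, for every $n$ and every stabilizer-diagonal $\rho$ on $A'^n$, we have $I_c(\rho,\cN_{m,r}^{\ox n})\le0$, and every code of size $K$ with input $\rho$ satisfies
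\begin{equation}\label{eq:fid}
F\le\frac1K+\frac1{r+1}\Big(1-\frac1K\Big).
\end{equation}
\end{theorem}

For $r=1$ and $K\ge2$, the bound is at most $3/4$. As $r$ grows it approaches $1/K$, which the two parties can reach without using the channel.

The proof rests on the no-cloning argument of Bennett, DiVincenzo and Smolin~\cite{BDS}. That argument cannot apply to the channel itself, which has positive capacity, so we let the additional receivers depend on the code. Call channels $\cN_0,\dots,\cN_r$ with a common input \emph{compatible} if they are the marginals of one channel with $r+1$ outputs.

\begin{lemma}[Sufficiency of a symmetry]\label{lem:clone}
Let $\cN^{A'\to B}$ be a channel, let $\rho$ be a state on $A'^n$, and let $r\ge1$. Suppose that $\rho$ commutes with product unitaries $U^{(a)}=U^{(a)}_1\ox\cdots\ox U^{(a)}_n$, for $0\le a\le r$, and that for each $i$ the channels $\cN\circ U_i^{(0)},\dots,\cN\circ U_i^{(r)}$ are compatible. Then $I_c(\rho,\cN^{\ox n})\le0$, and every code of size $K$ with input $\rho$ satisfies (\ref{eq:fid}).
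\end{lemma}
\noindent{\bf Proof:} In the Appendix.
\medskip

The channels $\cE_M\circ U_0,\dots,\cE_M\circ U_r$ are compatible whenever
\begin{equation}\label{eq:compat}
\sum_{a=0}^r U_a^\dagger MU_a\le\one.
\end{equation}
Indeed, the operators $\sqrt M\,U_a$ can then be completed to a measurement by one further Kraus operator. On outcome $a$, send the resulting state to output $a$ and $\ket\bot$ to the others. On the remaining outcome, send $\ket\bot$ to every output.

\section{One-shot version}\label{sec:oneshot}

Label the Hermitian Pauli operators on $q$ qubits, up to sign, by vectors $v=(x,z)\in V=\FF_2^q\times\FF_2^q$, so that $\sigma_v$ is proportional to $X^xZ^z$. Then $\sigma_v$ and $\sigma_{v'}$ commute exactly when the symplectic form
\[
[v,v']=x\cdot z'+z\cdot x'
\]
vanishes. Write $S^\perp$ for the orthogonal complement of a subspace $S$ under this form. A subspace is \emph{isotropic} if $S\subseteq S^\perp$ and \emph{Lagrangian} if $S=S^\perp$. Every isotropic subspace lies in a Lagrangian one, and the stabilizer bases are the joint eigenbases of the Lagrangian subspaces. An \emph{affine Lagrangian} is a coset of a Lagrangian subspace.

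For a single use of $\cN_{m,1}$, it would be enough to know that every Lagrangian subspace contains a $v$ with $\bra W\sigma_v\ket W=0$. To handle many uses we need a stronger property. Call a set $\cF\subseteq V$ \emph{unavoidable} if
\begin{quote}
every affine Lagrangian in $V$ meets some affine Lagrangian that lies entirely in $\cF$.
\end{quote}
The whole space $V$ is unavoidable, and so are all translates and supersets of an unavoidable set. For one qubit, the affine Lagrangians are the two-element subsets of $\FF_2^2$, so the labels of $X,Y,Z$ form an unavoidable set.

\begin{theorem}[One-shot orthogonality theorem]\label{thm:W}
The set $\cF_W=\{v\in\FF_2^{12}:\bra W\sigma_v\ket W=0\}$ is unavoidable.
\end{theorem}

\begin{proof}
Write $|x|$ for Hamming weight. Direct calculation gives
\begin{equation}\label{eq:char}
6\,\bra WX^xZ^z\ket W=
\begin{cases}
6-2|z| & \text{if } x=0,\\
(-1)^{z_j}+(-1)^{z_k} & \text{if } x=e_j+e_k,\ j\ne k,\\
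0 & \text{otherwise.}
\end{cases}
\end{equation}
We use two families of affine Lagrangians inside $\cF_W$. The first consists of the sets
\[
\Lambda_x=\{x\}\times\FF_2^6,\qquad |x|\notin\{0,2\}.
\]
The second has a member for each partition $\mu$ of $\{1,\dots,6\}$ into three pairs:
\[
\Lambda_\mu=\big\{(x,z):\ x_j=x_k\text{ and }z_j\ne z_k\text{ for all }\{j,k\}\in\mu\big\}.
\]
This is a coset of the Lagrangian subspace that stabilizes three Bell pairs. On $\Lambda_\mu$ we have $|z|=3$, and an $x$ of weight two is supported on a pair of $\mu$. Hence $\Lambda_\mu\subseteq\cF_W$ by (\ref{eq:char}). By pairing the ones of $z$ with its zeros, we see that $(x,z)$ lies in some $\Lambda_\mu$ provided that
\begin{equation}\label{eq:target}
|z|=3,\quad\text{and either}\quad x=0\quad\text{or}\quad \big(|x|=2\text{ and }x\cdot z=1\big).
\end{equation}

Now let $\Lambda$ be a coset of a Lagrangian subspace $L$, and suppose that it meets no member of the first family. We will find a point of $\Lambda$ satisfying (\ref{eq:target}). The $x$-parts of the points of $\Lambda$ form an affine subspace $\Xi\subseteq\FF_2^6$, all of whose elements have weight $0$ or $2$. It is a coset of the space $\Xi_0$ of $x$-parts of $L$. Since $L=L^\perp$,
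\begin{equation}\label{eq:free}
(0,z')\in L\quad\text{whenever } z'\cdot x=0\text{ for all }x\in\Xi_0 .
\end{equation}
Let $J$ be the set of coordinates that are not identically zero on $\Xi$. Each of them equals $1$ on at least half of $\Xi$, so the mean weight on $\Xi$ is at least $|J|/2$. This mean is at most $2$, and is less than $2$ if $0\in\Xi$. Therefore $|J|\le4$, and $|J|\le3$ if $0\in\Xi$.

By (\ref{eq:free}), we may change the coordinates of $z$ outside $J$ at will without leaving $\Lambda$. In particular, we can arrange $|z|=3$ whenever $z$ has at most three ones and at most three zeros in $J$.

If $0\in\Xi$, take a point $(0,z)\in\Lambda$. Since $|J|\le3$, we can arrange $|z|=3$, and (\ref{eq:target}) holds.

If $0\notin\Xi$, take any $(x,z)\in\Lambda$. Then $|x|=2$ and $x\notin\Xi_0$, so there is a $z'$ orthogonal to $\Xi_0$ with $x\cdot z'=1$. Adding $(0,z')$ if necessary, we may assume that $x\cdot z=1$. Thus $z$ has both a zero and a one in $J$, and since $|J|\le4$ it has at most three of each there. We can again arrange $|z|=3$. This does not affect $x\cdot z$, because $x$ is supported in $J$, so (\ref{eq:target}) holds.
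\end{proof}

\section{Application to memoryless channels}\label{sec:iid}

Lemma~\ref{lem:clone} asks for a symmetry that works at every one of the $n$ uses, however the code correlates them. We obtain it by treating the uses in turn. The point is that confining one component of an affine Lagrangian to an affine Lagrangian, if it can be done at all, leaves an affine Lagrangian on the other components. This is the standard operation of symplectic reduction. We state the outcome in a form that also covers inputs which are not stabilizer-diagonal. Let $\rk S$ denote the rank of the symplectic form restricted to $S$, which is always even.

\begin{lemma}[Tensorization]\label{lem:tensor}
Divide a set of qubits into blocks, with label space $V=V_1\oplus\cdots\oplus V_\ell$, and let $\cF_i\subseteq V_i$ be unavoidable. Let $S\subseteq V$ be a subspace with $\rk S\le2\nu$. Then every coset of $S^\perp$ contains a vector $v$ such that, for all but at most $\nu$ indices $i$, the component $v_i$ belongs to an affine Lagrangian contained in $\cF_i$. In particular, $\cF_1\times\cdots\times\cF_\ell$ is unavoidable.
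\end{lemma}
\noindent{\bf Proof:} In the Appendix.
\medskip

For a density matrix $\rho$ on qubits, define
\[
S(\rho)=\spn\{v:\Tr\rho\sigma_v\ne0\},\qquad \nu(\rho)=\tfrac12\rk S(\rho).
\]
The Pauli expansion of $\rho$ shows that it commutes with $\sigma_v$ for all $v\in S(\rho)^\perp$. It also shows that $\nu(\rho)=0$ exactly when $\rho$ is stabilizer-diagonal.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the keys are prepared in $\ket W^{\ox r}$, the channel acts as the identity on the data. This proves the first sentence of the theorem.

Let $\rho$ be stabilizer-diagonal. Divide $A'^n$ into $n$ data blocks and $nr$ key blocks, the latter indexed by $(i,b)$ with $1\le i\le n$ and $0\le b<r$. We choose $v^{(0)},\dots,v^{(r)}\in S(\rho)^\perp$ in succession, starting with $v^{(0)}=0$. To choose $v^{(a)}$, assign to each key block $(i,b)$ with $b<a$ the set $v^{(b)}_{i,b}+\cF_W$, which is unavoidable by Theorem~\ref{thm:W}. Assign to every other block its whole label space. Lemma~\ref{lem:tensor} with $\nu=0$ gives $v^{(a)}\in S(\rho)^\perp$ with
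\begin{equation}\label{eq:pairwise}
v^{(a)}_{i,b}+v^{(b)}_{i,b}\in\cF_W\qquad\text{for all $i$ and all $b<a$.}
\end{equation}

Put $U^{(a)}=\sigma_{v^{(a)}}$. These are product unitaries that commute with $\rho$. Fix a use $i$ and indices $b<a$. By (\ref{eq:pairwise}), $U_i^{(a)}$ and $U_i^{(b)}$ send the state $\ket W$ of key block $(i,b)$ to orthogonal states. Hence the $r+1$ projections $U_i^{(a)\dagger}MU_i^{(a)}$ are mutually orthogonal, and (\ref{eq:compat}) holds at every use. Lemma~\ref{lem:clone} completes the proof.
\end{proof}

The same argument measures how far an encoder must depart from the Clifford group. By an \emph{encoder with $t$ $T$ gates} we mean the following procedure. It starts from any number of qubits in the state $\ket0$. It applies Clifford gates, Pauli measurements and at most $t$ gates $T=\mathrm{diag}(1,e^{i\pi/4})$, all of which may depend on random bits and on earlier outcomes. Finally it discards every qubit outside $RA'^n$. The random bits and the outcomes may be given to the decoder for free, and the fidelity is averaged over them. The next lemma says that $\nu$ behaves like the stabilizer nullity of~\cite{BCHK}.

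\begin{lemma}\label{lem:mono}
The quantity $\nu$ does not increase under Clifford unitaries, partial traces, or conditioning on the outcome of a Pauli measurement. A $T$ gate increases it by at most one.
\end{lemma}
\noindent{\bf Proof:} In the Appendix.
\medskip

For a channel $\cN$ on $q$ qubits, let
\[
\cF(\cN)=\{v\in\FF_2^{2q}:\ \cN\text{ and }\cN\circ\sigma_v\text{ are compatible}\}.
\]
By (\ref{eq:compat}), $\cF(\cN_{m,r})$ contains every $v$ whose first key block lies in $\cF_W$. It is therefore unavoidable, by Theorem~\ref{thm:W} and Lemma~\ref{lem:tensor}.

\begin{theorem}[Cost in non-Clifford gates]\label{thm:magic}
Let $\cN$ be a channel on $q$ qubits for which $\cF(\cN)$ is unavoidable, such as $\cN_{m,1}$ with $q=m+6$. Then every state $\rho$ on $A'^n$ satisfies
\begin{equation}\label{eq:nu}
I_c(\rho,\cN^{\ox n})\le q\,\nu(\rho).
\end{equation}
For an encoder with $t$ $T$ gates and any decoder,
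\begin{equation}\label{eq:T}
(2F-1)\log K\le qt+1.
\end{equation}
For an encoder with no $T$ gates, and for any code with stabilizer-diagonal input, $F\le(K+1)/(2K)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tensor} with one block for each use. It gives $v\in S(\rho)^\perp$ and a set $J$ of at most $\nu(\rho)$ uses such that $v_i\in\cF(\cN)$ on the complementary set $G$. Tracing out $J$ in the identity $\sigma_v\rho\sigma_v=\rho$ shows that the marginal $\rho^G$ commutes with $\bigotimes_{i\in G}\sigma_{v_i}$. Lemma~\ref{lem:clone}, with $r=1$ and $U^{(0)}=\one$, then gives $H(B_G)-H(E_G)\le0$. By data processing and subadditivity,
\begin{align*}
I_c(\rho,\cN^{\ox n})&\le I_c(\rho,\id^{J}\ox\cN^{\ox G})=H(A'_JB_G)-H(E_G)\\
&\le H(A'_J)+H(B_G)-H(E_G)\le q|J|.
\end{align*}
This is (\ref{eq:nu}). If $\nu(\rho)=0$, then $J$ is empty and Lemma~\ref{lem:clone} also gives $F\le(K+1)/(2K)$.

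Next consider a code with input $\rho$ and fidelity $F$. Averaging the decoded state over the unitaries $U\ox\overline U$ preserves $F$. It cannot increase $-H(R|\widehat R)$, which is convex. The averaged state has maximally mixed marginals, one eigenvalue $F$, and $K^2-1$ equal remaining eigenvalues. Writing $h$ for the binary entropy, data processing therefore gives
\[
I_c(\rho,\cN^{\ox n})\ge\log K-h(F)-2(1-F)\log K\ge(2F-1)\log K-1 .
\]

Finally, given an encoder with $t$ $T$ gates, measure its discarded qubits in the computational basis. This does not change $F$. Conditioned on all outcomes and random bits, the state of $RA'^n$ is pure, and its input has $\nu\le t$ by Lemma~\ref{lem:mono}. The bounds just proved apply to each of these codes. They are linear in $F$, so they also hold on average.
\end{proof}

Achieving a rate $Q>0$ over such a channel thus takes at least $(Q/q-o(1))n$ $T$ gates. For $\cN_{m,1}$, the bound (\ref{eq:nu}) is tight up to an absolute constant factor. Feeding $\proj W\ox\pi$ into $j$ uses and $\ket{0\cdots0}$ into the others gives $I_c=mj$ and $\nu\le6j$.

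\section{Optimality and variants}\label{sec:limits}

The channel $\cN_{m,1}$ falls short of a noiseless one by six qubits of coherent information. We now show that a shortfall of less than one qubit is not enough. We use the coding theorem of~\cite[Theorem~1 and Section~4]{HHWY} in the case $\varphi=\pi$, where the typical subspace is the whole space and no embedding is needed. It states that every rate $0\le Q<I_c(\pi,\cN)$ is achieved by stabilizer codes on the physical qubits, with unrestricted decoders.

\begin{theorem}[Lower bound on the shortfall]\label{thm:converse}
There is an absolute constant $C$ with the following property. Let $\cN$ be a channel on $q\ge4$ qubits, let $0\le\delta\le1$, and suppose that $I_c(\varphi,\cN)\ge q-\delta$ for some $\varphi$. Then
\[
I_c(\pi,\cN)\ge(2^{1-\delta}-1)\,q-C\sqrt q\,\log q .
\]
In particular, for fixed $\delta<1$ and all sufficiently large $q$, stabilizer codes achieve a positive rate over every such channel.
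\end{theorem}

\begin{proof}
Let $I_B(\rho)=H(\rho)+I_c(\rho,\cN)$ and $I_E(\rho)=H(\rho)-I_c(\rho,\cN)$. These are the mutual informations of a purifying system with $B$ and with $E$. Both are nonnegative and concave in $\rho$~\cite{AdamiCerf}. Consequently, for states $\rho,\tau$ and $\lambda\ge0$, each of them satisfies
\begin{equation}\label{eq:dom}
\rho\ge\lambda\tau\quad\Longrightarrow\quad I(\rho)\ge\lambda I(\tau).
\end{equation}
The hypothesis gives $H(\varphi)\ge q-\delta$ and $I_E(\varphi)\le\delta$.

Put $\epsilon=q^{-1/2}\le1/2$. Let $\tau$ be maximally mixed on the span of the eigenvectors of $\varphi$ with eigenvalue at least $\epsilon2^{-q}$, and write the dimension of this span as $\alpha2^q$. The other eigenvalues have total weight $w\le\epsilon$, and
\[
q-\delta\le H(\varphi)\le h(w)+(1-w)(q+\log\alpha)+wq .
\]
It follows that $\log(1/\alpha)\le(\delta+h(\epsilon))/(1-\epsilon)$, and so $\alpha\ge2^{-\delta}-O(\epsilon\log(1/\epsilon))$.

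Since $\varphi\ge\epsilon\alpha\tau$, (\ref{eq:dom}) gives $I_E(\tau)\le\delta/(\epsilon\alpha)$. Since $\pi\ge\alpha\tau$ and $I_B(\tau)=2H(\tau)-I_E(\tau)$, it also gives
\[
I_B(\pi)\ge\alpha\big(2q+2\log\alpha-I_E(\tau)\big)\ge2\alpha q-2-\delta/\epsilon .
\]
Subtracting $H(\pi)=q$ and inserting the bound on $\alpha$ proves the claim.
\end{proof}

The obstruction does not require a large input. Nor can it always be removed by a better choice of axes for the individual qubits. For the second point we need a different key.

\begin{lemma}\label{lem:random}
For every $c\ge2$ there is a $c$-qubit unit vector $\ket\kappa$ such that
\[
|\bra\kappa O_1\ox\cdots\ox O_c\ket\kappa|\le\eta_c,\qquad \eta_c=C'\sqrt{c\log c}\;2^{-c/2},
\]
for all traceless Hermitian single-qubit unitaries $O_1,\dots,O_c$. Here $C'$ is an absolute constant.
\end{lemma}
\noindent{\bf Proof:} In the Appendix.

\begin{theorem}[Two variants]\label{thm:variants}
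\
\begin{enumerate}
\item[(a)] There is a channel $\cN$ with a single input qubit and positive coherent information for which $\cF(\cN)$ is unavoidable. All the conclusions of Theorem~\ref{thm:magic} hold for it with $q=1$.
\item[(b)] For all sufficiently large $m$ there is a channel $\cN$ on $m+\lceil3\log m\rceil$ qubits, with coherent information at least $m-1$, that has the following property. Let $\rho$ be obtained from a stabilizer-diagonal state of $A'^n$ by applying an arbitrary unitary to each qubit. Then $I_c(\rho,\cN^{\ox n})\le0$, and every code of size $K$ with input $\rho$ has $F\le(K+1)/(2K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\cN=\cE_M$ with
\[
M=\frac7{10}\cdot\frac{\one}2+\frac{X+Y+Z}{4\sqrt3},
\]
whose eigenvalues are $3/5$ and $1/10$. For $\sigma\in\{X,Y,Z\}$,
\[
M+\sigma M\sigma=\frac7{10}\one+\frac{\sigma}{2\sqrt3}\le\one .
\]
By (\ref{eq:compat}), $\cF(\cN)$ contains the labels of $X,Y,Z$, so it is unavoidable.

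Positivity of the coherent information follows from the familiar logarithmic singularity of the entropy~\cite{Siddhu}. The isometry $\ket\psi\mapsto\sqrt M\ket\psi\ox\ket\bot+\ket\bot\ox\sqrt{\one-M}\ket\psi$ shows that $\cE_{\one-M}$ is complementary to $\cE_M$. Mix the two eigenvectors of $M$, with weight $p$ on the one of larger eigenvalue. The spectra of $B$ and $E$ are then
\[
\Big(\frac{3p}5,\ \frac{1-p}{10},\ \frac{9-5p}{10}\Big)
\quad\text{and}\quad
\Big(\frac{2p}5,\ \frac{1+5p}{10},\ \frac{9-9p}{10}\Big).
\]
Hence $I_c=\frac15p\log\frac1p+O(p)$, which is positive for small $p>0$.

(b) Let $c=\lceil3\log m\rceil$, take $\ket\kappa$ from Lemma~\ref{lem:random}, and put $\lambda=1/(1+\eta_c)$. Let $\cN=\cE_M$ with $M=\lambda\proj\kappa\ox\one_{2^m}$. With the key in the state $\ket\kappa$, the data pass through an ordinary erasure channel that transmits with probability $\lambda$. For large $m$, therefore,
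\[
I_c(\proj\kappa\ox\pi,\cN)=(2\lambda-1)m\ge m-2\eta_cm\ge m-1 .
\]
Apply Lemma~\ref{lem:tensor} with one block for each qubit and the labels of $X,Y,Z$ as the unavoidable sets. It shows that a stabilizer-diagonal state commutes with a Pauli operator acting nontrivially on every qubit. (This special case also follows from the local Clifford equivalence of stabilizer states and graph states~\cite{VdN}.) Thus $\rho$ commutes with a tensor product $U$ of traceless Hermitian unitaries, one for each qubit. Let $U_i$ be its factor on use $i$, and let $O$ be the part of $U_i$ acting on the key. Then
\[
\|M+U_i^\dagger MU_i\|=\lambda\big(1+|\bra\kappa O\ket\kappa|\big)\le1 .
\]
So (\ref{eq:compat}) holds at every use, and Lemma~\ref{lem:clone} applies with $r=1$.
\end{proof}

\section{Final remarks}\label{sec:final}

In the construction of~\cite{HHWY} the random unitary may be taken from the Clifford group, but we have seen that the embedding of the typical subspace may not. For $\cN_{m,1}$ and $\varphi=\proj W\ox\pi$, that embedding does nothing more than append a copy of $\ket W$ to each use. A Clifford encoder achieves no positive rate, and by Theorem~\ref{thm:magic} neither does an encoder with $o(n)$ $T$ gates.

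The codes of~\cite{HHWY} arise from a measurement on a purifying system, and our result can be read in the same way. Suppose that the two parties share copies of the Choi state of $\cN_{m,1}$. By testing her key qubits for $\ket W$ and announcing the outcome, the sender distills $m/64$ ebits per copy. If she is restricted to stabilizer operations and forward communication, her actions commute with the channel and amount to an encoder with no $T$ gates. She then cannot produce even one ebit with fidelity above $3/4$, from any number of copies and whatever the receiver does.

Although Theorem~\ref{thm:W} concerns exact orthogonality, the phenomenon is stable. Let $\cP$ be the channel that always outputs $\pi^B$, let $\cG^{A'\to B}$ be any channel, and let $0<\gamma<1$. Consider
\[
\cN'=(1-\gamma)\cN_{m,1}+\tfrac\gamma2(\cG+\cP).
\]
The channels $\frac12(\cG+\cP)$ and $\frac12(\cG+\cP)\circ\sigma_v$ are always compatible, since a fair coin can decide which output is served. Hence $\cF(\cN')\supseteq\cF(\cN_{m,1})$, and Theorem~\ref{thm:magic} applies to $\cN'$. As $\cG$ varies, the channels $\cN'$ fill a set with nonempty interior among all channels from $A'$ to $B$. For fixed $m$ and small $\gamma$, continuity shows that all of them have coherent information close to $m$ at the input $\proj W\ox\pi$.

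Let $\delta^*$ be the infimum of those $\delta$ for which, for infinitely many $q$, some $q$-qubit channel has coherent information at least $q-\delta$ while stabilizer codes achieve no positive rate over it. Theorems~\ref{thm:main} and~\ref{thm:converse} show that
\[
1\le\delta^*\le6 .
\]
We have not determined its value. We also do not know whether the logarithmic overhead in Theorem~\ref{thm:variants}(b) can be made constant.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:clone}]
Let $\ket\Psi^{RA'^n}$ be any purification of $\rho$ and let $\omega^{RB^n}=(\id\ox\cN^{\ox n})(\Psi)$. Since $U^{(a)}$ commutes with $\rho$, the vector $(\one\ox U^{(a)})\ket\Psi$ also purifies $\rho$. It therefore equals $(V_a\ox\one)\ket\Psi$ for some unitary $V_a$ on $R$.

At each use $i$, apply a channel whose marginals are the $\cN\circ U_i^{(a)}$, and let $B_a$ collect the $a$th outputs of all the uses. In the resulting state of $RB_0\cdots B_r$, the marginal on $RB_a$ is
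\[
(\id\ox\cN^{\ox n}\circ U^{(a)})(\Psi)=(V_a\ox\one)\,\omega\,(V_a\ox\one)^\dagger .
\]
Hence $H(R|B_a)=-I_c(\rho,\cN^{\ox n})$ for every $a$. Strong subadditivity, in the form $H(R|B_0)+H(R|B_1)\ge0$, gives the first claim.

For the second, let $\Psi$ and $\cD$ form a code with fidelity $F$. Apply $\cD$ to each $B_a$, followed by the complex conjugate $\overline{V_a}$, and call the output $\widehat R_a$. Let $\Phi_a$ project $R\widehat R_a$ onto $\ket\Phi$. Because $V_a\ox\overline{V_a}$ fixes $\ket\Phi$, every $\Phi_a$ has expectation $F$. It remains to apply the usual bound on cloning, which we prove for completeness. For $a\ne b$ we have $\Phi_a\Phi_b\Phi_a=K^{-2}\Phi_a$, so $\|\Phi_a\Phi_b\|=1/K$. Let $\Theta$ be the block row $(\Phi_0\ \cdots\ \Phi_r)$. Then $\Theta\Theta^\dagger=\sum_a\Phi_a$, while $\Theta^\dagger\Theta$ has blocks $\Phi_a\Phi_b$. The norm of a block matrix is at most the norm of the matrix of block norms, so
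\[
(r+1)F\le\Big\|\sum_a\Phi_a\Big\|=\|\Theta^\dagger\Theta\|\le1+\frac rK .
\]
This is (\ref{eq:fid}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
We use induction on $\ell$, the case $\ell=0$ being empty. Write $V=V_1\oplus V'$ and let $\Gamma$ be a coset of $S^\perp$. We need the following fact. For any subspace $P\subseteq V$, the projection of $P^\perp$ to $V'$ is the orthogonal complement of $P\cap V'$ within $V'$. Indeed, a vector of $V'$ is orthogonal to this projection exactly when it lies in $P^{\perp\perp}=P$. The same holds with $V_1$ in place of $V'$.

Suppose first that $S\cap V_1$ is isotropic. Its orthogonal complement in $V_1$ then contains a Lagrangian subspace of $V_1$, so the projection of $\Gamma$ to $V_1$ contains an affine Lagrangian. As $\cF_1$ is unavoidable, this projection meets a set $u+L\subseteq\cF_1$ with $L$ Lagrangian in $V_1$. Hence
\[
\Gamma'=\{v'\in V':\ (v_1,v')\in\Gamma\text{ for some }v_1\in u+L\}
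\]
is nonempty. It is a coset of the projection to $V'$ of $S^\perp\cap(L\oplus V')=(S+L)^\perp$. By the fact above, it is a coset of the orthogonal complement in $V'$ of
\[
S'=(S+L)\cap V'.
\]
Now $S'$ is the image of $S\cap(L\oplus V')$ under the projection to $V'$. On $L\oplus V'$ this projection preserves the symplectic form, because $L$ is isotropic. Therefore
\[
\rk S'=\rk\big(S\cap(L\oplus V')\big)\le\rk S\le2\nu .
\]
The induction hypothesis gives $v'\in\Gamma'$ with at most $\nu$ exceptional indices. It extends to a point of $\Gamma$ with $v_1\in u+L$, so the index $1$ is not exceptional.

Suppose instead that $S\cap V_1$ contains $u,w$ with $[u,w]=1$. Let $\Gamma'$ be the projection of $\Gamma$ to $V'$. It is a coset of the orthogonal complement in $V'$ of $S'=S\cap V'$. The space $S$ contains the orthogonal direct sum of $\spn\{u,w\}$ and $S'$, so $\rk S'\le\rk S-2\le2(\nu-1)$. The induction hypothesis gives $v'\in\Gamma'$ with at most $\nu-1$ exceptional indices, and any extension of $v'$ to a point of $\Gamma$ has at most $\nu$.

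For the last assertion, take $S$ Lagrangian and $\nu=0$, and note that a product of affine Lagrangians is an affine Lagrangian.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Passing to a subspace cannot increase $\rk$, and adjoining one vector increases it by at most two. Let $S=S(\rho)$. A Clifford unitary acts on $S$ by a linear map that preserves the form. A partial trace replaces $S$ by a subspace.

An outcome of a measurement of $\sigma_p$ corresponds to a projection $\Pi=(\one\pm\sigma_p)/2$. The operator $\Pi\sigma_v\Pi$ is zero if $[v,p]=1$ and equals $\sigma_v\Pi$ otherwise. The Pauli expansion of $\Pi\rho\Pi$ is thus supported in $(S\cap p^\perp)+\spn\{p\}$. Since $p$ is orthogonal to this whole space, its rank is that of $S\cap p^\perp$, which is at most $\rk S$.

A $T$ gate on qubit $j$ is a linear combination of $\one$ and $Z_j$. The Pauli expansion of $T\rho T^\dagger$ is therefore supported in the span of $S$ and the label of $Z_j$.
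\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Choose $\ket\kappa$ uniformly from the unit sphere. For $u_1,\dots,u_c\in\mathbb R^3$, put $O_j=u_j\cdot(X,Y,Z)$ and
\[
f(u_1,\dots,u_c)=\bra\kappa O_1\ox\cdots\ox O_c\ket\kappa .
\]
We must bound the maximum $f^*$ of $|f|$ over unit vectors $u_j$. For fixed unit vectors, $f$ is a $2$-Lipschitz function of $\ket\kappa$ with mean zero. By L\'evy's lemma~\cite{Ledoux}, there is an absolute constant $\beta>0$ such that $\Pr\{|f|>s\}\le2\exp(-\beta2^cs^2)$ for all $s>0$.

The unit sphere of $\mathbb R^3$ has a $1/(2c)$-net with at most $(4c+1)^3$ points. Take $s=\eta_c/2$, with $C'$ large enough that $2(4c+1)^{3c}\exp(-\beta2^cs^2)<1$ for all $c\ge2$. By the union bound, some $\ket\kappa$ has $|f|\le s$ whenever every $u_j$ lies in the net. Since $f$ is multilinear, moving its arguments to the net one at a time changes it by at most $f^*/(2c)$ at each step. Hence $f^*\le s+f^*/2$, which gives $f^*\le\eta_c$.
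\end{proof}

\end{document}
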